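\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\Net{\mathcal{N}}
\def\Hs{\mathcal{H}}
\def\W{\mathcal{W}}
\def\IG{\mathrm{IG}}
\def\relu{\mathrm{ReLU}}
\def\one{\mathbf{1}}
\def\x{\bar{x}}
\def\eps{\varepsilon}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\title{The Limits of the Axiomatic Characterizations\\ of Integrated Gradients on ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several sets of axioms single out the Integrated Gradients (IG) attribution method on smooth models. Lundstrom and Razaviyayn state that this uniqueness extends to networks with analytic and ReLU layers, wherever IG is defined. We determine how far it extends. With three or more features, we construct a method that satisfies all of these sets of axioms at once and differs from IG on a network that is differentiable along the whole path. Each set determines the attribution exactly when the network is \emph{strictly} differentiable almost everywhere on the path. We then classify the linear, complete methods that are defined on all networks and are symmetrically monotone in the almost-everywhere sense. Their attributions fill the integral of the Clarke subdifferential. To obtain a symmetry-preserving one as a limit of averages of IG, $n!$ baselines are necessary and sufficient.
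\end{abstract}

\section{Introduction}
An attribution method divides the change in a model's output among the model's inputs. There is rarely a ground truth against which to test such a division, so the case for a method often rests on a uniqueness theorem. This is the basis on which Integrated Gradients was proposed \cite{sty}.

The most extensive results of this kind are due to Lundstrom and Razaviyayn \cite{lr}.\footnote{Statements and theorem numbers from \cite{lr} refer to the arXiv version.} Their Theorems 4 and 6 concern networks built from analytic maps and ReLU units. They state that each of three lists of axioms forces a method to equal IG wherever IG is defined. IG is not always defined: if a max-pooling unit compares two features that are tied at both the baseline and the input, the whole path can lie in a kink.

It is natural to ask how large the domain of such a characterization can be, and what the axioms allow beyond it. We answer both questions, and the first answer is a smaller domain than the one stated in \cite{lr}.

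\begin{enumerate}
\item There is an explicit symmetry-preserving method, defined on all networks, that satisfies all three lists. For every $n\ge3$ there is a network, differentiable along the whole path, on which IG gives all credit to $x_1$ and this method gives all credit to $x_2$.
\item Under each list, the possible attributions to a feature form an interval, which we compute. The attribution vector is determined if and only if the network is strictly differentiable almost everywhere on the path.
\item On the class of all networks, linearity, completeness and almost-everywhere symmetric monotonicity characterize the averages of gradients taken infinitesimally close to the path. This gives the exact set of possible attribution vectors, with or without symmetry.
\item A symmetry-preserving method of this kind cannot be a limit of combinations of IG over fewer than $n!$ baselines. The method in item 1 uses exactly $n!$. Without symmetry, one baseline suffices.
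\end{enumerate}

\section{Related Works}
IG is the Aumann--Shapley rule \cite{as} applied to a model. For continuously differentiable cost functions that rule was characterized in \cite{bh,mt,fm}, and by Young \cite{young} through symmetric monotonicity. The uniqueness claim of \cite{sty} was examined in \cite{ll,lhr}. The counterexamples in those papers use non-monotone paths, or paths that bend where the symmetry axiom is silent. Ours equals IG on every analytic model. It is consistent with \cite[Theorem 3]{lhr}, which assumes that the model is analytic near almost every point of the path.

For nondifferentiable cost functions the closest work is Haimanko's \cite{haimanko}. Building on the value of Mertens \cite{mertens}, he proves existence and uniqueness of a mechanism on piecewise linear functions and on a class of convex functions. His axioms include consistency, which relates problems with different numbers of goods. The axioms of \cite{lr} keep the number of features fixed, and its models can have curved, mutually tangent kinks. Particular nonsmooth extensions of IG are studied in \cite{merrill}, for discontinuities along orthogonal hyperplanes, and in \cite{sui}, which uses Clarke subgradients along rays. Our concern is the set of \emph{all} extensions that the axioms permit.

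Several of our tools are borrowed. Breaking ties by a hierarchy of infinitesimals is familiar from symbolic perturbation \cite{em} and lexicographic differentiation \cite{nesterov}. The completeness of our methods is an instance of the chain rule for Clarke subgradients along curves \cite{bp}. The argument for polynomials in Appendix~\ref{app:interval} is classical \cite{as,young}. The device in Appendix~\ref{app:sides} adapts Madden's separating ideals \cite{madden}. The question of when consistent marginals have a joint distribution, which arises in Appendix~\ref{app:glue}, goes back to Vorob'ev \cite{vorobev}.

\section{Preliminaries}
\subsection{Networks and Attribution Notations}
Let $n\ge2$ and let $Q=[0,1]^n$ be the input domain. We write $\one$ for the all-ones vector, $e_i$ for the unit vectors, $\partial_v$ for the derivative in direction $v$, and $\partial_i=\partial_{e_i}$. A permutation $\tau\in S_n$ acts linearly by $\tau e_i=e_{\tau(i)}$. Let $\F^1$ be the set of functions on $Q$ that extend analytically to a neighborhood of $Q$.

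\begin{definition}[Network]
A network is a function $F=S^m\circ\Phi^m\circ\dots\circ S^1\circ\Phi^1:Q\to\R$. The components of $\Phi^1$ lie in $\F^1$, the other $\Phi^k$ are real-analytic maps between Euclidean spaces, and each $S^k$ applies the identity or ReLU to each coordinate. The set of networks is $\Net$.
\end{definition}

The class $\F^2$ of \cite{lr} asks that $\Phi^1$ be analytic on all of $\R^n$. We use $\Net$ because it is a vector space containing both $\F^1$ and $\F^2$. All of our proofs also apply within $\F^2$.

A \emph{neuron} is a coordinate of a partial composition, before or after some $S^k$. If each ReLU is replaced by the identity or by zero, each neuron becomes an element of $\F^1$, called a \emph{branch}. A network has finitely many branches, and the zero sets of the nonzero ones form a closed null set. By induction over the layers, $F$ coincides locally with a branch off this set, and the signs of the branches determine which one. Networks are Lipschitz.

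A baseline attribution method assigns a vector $A(\x,x',F)\in\R^n$ to an input $\x\in Q$, a baseline $x'\in Q$ and a network $F$, for the triples in some domain $D$. We call $D$ \emph{admissible} if, for each pair $(\x,x')$, its models form a vector space containing the polynomials. Put
\[
\Delta=\x-x',\qquad \tilde F(y)=F(x_1'+\Delta_1y_1,\dots,x_n'+\Delta_ny_n),\qquad A(F)=A(\one,0,F).
\]
Our characterizations are stated for the pair $(\one,0)$, whose straight path is the diagonal of $Q$. Affine scale invariance, defined below, reduces every pair with all $\Delta_i\ne0$ to this one. The methods that we construct satisfy the axioms at all pairs.

\subsection{The Axioms}
Axioms 1--8, 9a and 9b are those of \cite{lr}. Each is imposed whenever the triples involved belong to $D$.

\begin{enumerate}
\item \textit{Implementation Invariance}: $A$ depends on $F$ only as a function.
\item \textit{Linearity}: $A(\x,x',F)$ is linear in $F$.
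\item \textit{Dummy}: $A_i(\x,x',F)=0$ if $F$ does not depend on $x_i$.
\item \textit{Completeness}: $\sum_iA_i(\x,x',F)=F(\x)-F(x')$.
\item \textit{Non-Decreasing Positivity (NDP)}: $A(\x,x',F)\ge0$ if $F$ is non-decreasing along every monotone path from $x'$ to $\x$.
\item \textit{Symmetry-Preserving}: $A_i(\x,x',F)=A_j(\x,x',F)$ if $F$, $\x$ and $x'$ are unchanged by exchanging coordinates $i$ and $j$.
\item \textit{Affine Scale Invariance (ASI)}: $A(\x,x',F)=A(T\x,Tx',F\circ T^{-1})$ for every invertible affine change $T$ of one coordinate.
\item \textit{Proportionality}: $A(\x,0,F)$ is a multiple of $\x$ if $F$ is a function of $\sum_ix_i$.
\end{enumerate}

Symmetric monotonicity has several versions. Each requires that $A_i(\x,x',F)=0$ when $\Delta_i=0$, and that
\[
\frac{A_i(\x,x',F)}{\Delta_i}\le\frac{A_j(\x,x',G)}{\Delta_j}
\]
when $\Delta_i\Delta_j\ne0$ and the following hypothesis holds on the box $[\x,x']$ spanned by $\x$ and $x'$.

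\begin{enumerate}
\item[9a.] \textit{Symmetric Monotonicity}: $F,G\in\F^1$, and $\partial_iF\le\partial_jG$ on the box.
\item[9b.] \textit{$\mathcal C^0$-Symmetric Monotonicity}: at each $x$ in the box,
\[
\frac{F(x+se_i)-F(x)}{s}\le\frac{G(x+se_j)-G(x)}{s}
\]
for all sufficiently small $s\ne0$ at which both sides are defined.
\item[9c.] \textit{Almost-Everywhere Symmetric Monotonicity}: $\partial_iF\le\partial_jG$ almost everywhere on the box, for the Lebesgue measure of the box's dimension.
\end{enumerate}

Axiom 9c is Young's axiom with derivatives of Lipschitz functions read in the usual way. It implies 9a and 9b. The three lists in \cite[Theorems 4 and 6]{lr} are:
\begin{itemize}[leftmargin=1.3cm]
\item[(P)] linearity, ASI, completeness, NDP and proportionality;
\item[(M)] linearity, completeness, dummy, NDP and 9a;
\item[(M$^0$)] linearity, completeness, dummy and 9b.
\end{itemize}

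\subsection{Integrated Gradients and Nearby Gradients}
The Integrated Gradients method is
\[
\IG_i(\x,x',F)=\Delta_i\int_0^1\partial_iF(x'+t\Delta)\,dt .
\]
Its domain $D_\IG$ consists of the triples for which the partial derivatives exist at almost every $t$. This domain is admissible.

We also need the gradients near the path. For $g\in L^\infty(Q)$ put
\[
g^*(t)=\lim_{r\downarrow0}\ \operatorname*{ess\,sup}_{x\in Q,\ |x-t\one|<r}g(x),\qquad g_*(t)=-(-g)^*(t).
\]
Suppose that $g:Q\to\R^n$ is bounded and is continuous on an open set of full measure. Let $K_g(t)$ be the convex hull of the limit points of $g(x)$ as $x\to t\one$ within that set. Its support function is $v\mapsto(v\cdot g)^*(t)$. We write $\int_0^1K_g(t)\,dt$ for the compact convex set with support function $v\mapsto\int_0^1(v\cdot g)^*(t)\,dt$.

For $0<t<1$, the set $K_{\nabla F}(t)$ is the Clarke subdifferential $\partial^CF(t\one)$ \cite[Theorem 2.5.1]{clarke}. It is a single point if and only if $F$ is \emph{strictly differentiable} at $t\one$ \cite[Proposition 2.2.4]{clarke}. This means that $F(x)-F(y)=\nabla F(t\one)\cdot(x-y)+o(|x-y|)$ as both $x$ and $y$ tend to $t\one$.

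\section{Extending IG with Diagonal Means}
\subsection{A Family of Methods Defined on All Networks}
\begin{definition}[Diagonal Mean]
A diagonal mean is a positive linear functional $L$ on $L^\infty(Q)$ such that $L(\varphi)=\int_0^1\varphi(t\one)\,dt$ for every continuous $\varphi$. It is \emph{invariant} if $L(g\circ\tau)=L(g)$ for all $g$ and all $\tau\in S_n$. Applying $L$ to each coordinate, we define
\[
A^L(\x,x',F)=L(\nabla\tilde F).
\]
\end{definition}

A diagonal mean integrates along the path and, where the path lies in a kink, decides how to weight the adjacent regions. Clearly $A^L=\IG$ on $\F^1$.

\begin{proposition}\label{prop:axioms}
For every diagonal mean $L$, the method $A^L$ satisfies Axioms 1--5, 7, 8 and 9a--9c on all triples. If $L$ is invariant, it also satisfies Axiom 6.
\end{proposition}

\noindent The proof is in Appendix~\ref{app:axioms}.

\subsection{A Method that Satisfies Every List and Is Not IG}
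Let $z(\eps)=(\eps,\eps^{\pi},\eps^{\pi^2},\dots,\eps^{\pi^{n-1}})$. We use only that $\pi$ is transcendental and larger than $2$. Define
\begin{equation}\label{eq:explicit}
A^\circ(\x,x',F)=\lim_{\eps\downarrow0}\ \frac1{n!}\sum_{\tau\in S_n}\IG\big(\one,\tau z(\eps),\tilde F\big).
\end{equation}

\begin{theorem}[Failure of Uniqueness on $D_\IG$]\label{thm:counter}
The limit \eqref{eq:explicit} exists for every network, and $A^\circ=A^L$ for an invariant diagonal mean $L$. Hence $A^\circ$ satisfies all of Axioms 1--9c. For $n\ge3$, let
\[
r(x)=\sum_{k=3}^n(x_k-x_1)^2,\qquad
F(x)=x_1+\frac n{n-2}\max\big\{-r(x),\,\min\{x_2-x_1,\,r(x)\}\big\}.
\]
Then $F\in\F^2$ is Fr\'echet differentiable at every point of the diagonal, and
\[
\IG(F)=e_1,\qquad A^\circ(F)=e_2 .
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:counter}.

The restriction of $A^\circ$ to $D_\IG$ contradicts Theorems 4 and 6 of \cite{lr} for every $n\ge3$. Their proofs use analytic functions $F_m$ with $\partial_iF_m\le\partial_iF$ and $\partial_iF_m\to\partial_iF$ wherever $\partial_iF$ exists. For our $F$ there are no such functions: $\partial_1F$ equals $1$ on the diagonal and $-2/(n-2)$ inside the cusp $|x_2-x_1|<r(x)$, which touches the diagonal everywhere. The results of \cite{lr} on analytic models and on single path methods are not affected by this example.

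The domain $D_\IG$ also has a simpler defect. All partial derivatives of the median of $x_1,x_2,x_3$ vanish on the diagonal, so IG violates completeness on that network. One can exclude the median by requiring differentiability along the path. Theorem~\ref{thm:counter} shows that this does not restore uniqueness.

\section{Characterizing the Domain of Uniqueness}
The three lists leave exactly the same freedom in each coordinate.

\begin{theorem}[Range of a Single Attribution]\label{thm:interval}
Fix one of the lists (P), (M), (M$^0$), an admissible domain $D$, and $(\one,0,F)\in D$. As $A$ ranges over the methods on $D$ that satisfy the list, $A_i(F)$ ranges over exactly the interval
\[
\Big[\int_0^1(\partial_iF)_*(t)\,dt,\ \int_0^1(\partial_iF)^*(t)\,dt\Big].
\]
\end{theorem}

\begin{corollary}[Maximal Domain of Uniqueness]\label{cor:domain}
In the setting of Theorem~\ref{thm:interval}, the following are equivalent:
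\begin{enumerate}
\item[i.] All methods on $D$ that satisfy the list have the same value $A(F)$.
\item[ii.] $F$ is strictly differentiable at $t\one$ for almost every $t$.
\end{enumerate}
The common value is then $\IG(F)$. Condition ii holds if $n=2$ and $\IG(F)$ is defined. It also holds if all the layers $\Phi^k$ are affine and $F$ is differentiable at $t\one$ for almost every $t$.
\end{corollary}

\noindent The proofs are in Appendix~\ref{app:interval}.

The last two assertions show that a differentiable counterexample needs both a third feature and a nonlinear analytic layer. Note also that the interval does not depend on $D$. Imposing the axioms on more networks therefore yields no further uniqueness.

\section{Characterizing All Extensions with Symmetric Monotonicity}
Our main result is a converse to Proposition~\ref{prop:axioms}.

\begin{theorem}[Symmetric Monotonicity Characterization on $\Net$]\label{thm:class}
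Let $A:\Net\to\R^n$ be an attribution at the pair $(\one,0)$. The following are equivalent:
\begin{enumerate}
\item[i.] $A$ satisfies linearity, completeness and almost-everywhere symmetric monotonicity.
\item[ii.] There is a diagonal mean $L$ such that $A(F)=L(\nabla F)$ for every $F\in\Net$.
\end{enumerate}
When these hold, $A$ is symmetry-preserving if and only if $L$ can be chosen invariant.
\end{theorem}

The difficulty is to find one $L$ for all the coordinates. On polynomials this is easy, because every polynomial is a partial derivative in every direction. For networks that is false. The indicator of $\{x_2>x_3\}$ is the $x_2$-derivative of a network, but it is not the $x_1$-derivative of any continuous function. Each feature thus detects only some of the kinks, and the axiom compares only two features at a time. In general, pairwise consistency does not give a joint distribution. We show that at each infinitesimal location the information available to the different features is nested, and that nested information can be glued.

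\begin{corollary}[Range of the Attribution Vector]\label{cor:range}
Let $F\in\Net$. As $A$ ranges over the methods of Theorem~\ref{thm:class}, $A(F)$ ranges over exactly
\[
\int_0^1\partial^CF(t\one)\,dt .
\]
As $A$ ranges over the symmetry-preserving ones, $A(F)$ ranges over exactly
\[
\int_0^1K_g(t)\,dt,\qquad\text{where } g(x)=\frac1{n!}\sum_{\tau\in S_n}(\nabla F)(\tau x).
\]
\end{corollary}

\noindent The proofs are in Appendix~\ref{app:class}.

By Proposition~\ref{prop:axioms}, adding dummy, NDP, ASI or proportionality shrinks neither set. For $F=\max_ix_i$ the first set is the probability simplex and the second is the point $\one/n$. Symmetry does not always settle the matter, even for one neuron. For $n=3$ and $F=\relu(2x_1-x_2-x_3)$, the field $g$ is $(2,-1,-1)$ times the fraction of the coordinates of $x$ that exceed their mean. The second set is therefore $\{\theta(2,-1,-1):\frac13\le\theta\le\frac23\}$.

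Axiom 9c cannot be replaced by 9b in Theorem~\ref{thm:class}, even in the presence of all the other axioms.

\begin{proposition}\label{prop:sharp}
For $n=4$ there is a method, defined on all triples, that satisfies Axioms 1--8, 9a and 9b and violates 9c at the pair $(\one,0)$.
\end{proposition}

\noindent The proof is in Appendix~\ref{app:sharp}.

\section{A Lower Bound for Symmetry-Preserving Extensions}
A simple way to move the path off a kink is to perturb the baseline. By the proof of Theorem~\ref{thm:counter}, the single baseline $z(\eps)$ yields a method $A^L$, which satisfies every axiom other than symmetry. Formula \eqref{eq:explicit} obtains symmetry by using $n!$ baselines. This number cannot be reduced.

\begin{theorem}[Number of Baselines]\label{thm:lower}
Let $A:\Net\to\R^n$ satisfy linearity, completeness, almost-everywhere symmetric monotonicity and symmetry-preserving. Suppose there are baselines $z^{k,m}\in Q$ and real weights $w_{k,m}$ such that, for every network $F$, the sum below is defined for large $m$ and
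\[
A(F)=\lim_{m\to\infty}\sum_{k=1}^Nw_{k,m}\,\IG(\one,z^{k,m},F).
\]
Then $N\ge n!$. The method $A^\circ$ attains $N=n!$.
\end{theorem}

\noindent The proof is in Appendix~\ref{app:lower}. For comparison, the Shapley value needs only $2^n$ evaluations of the model.

\section{Conclusion}
Table~\ref{tab} summarizes what the axioms determine.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|}
\hline
Assumptions & Exact set of possible values & Result\\
\hline\hline
(P), (M) or (M$^0$) & $A_i(F)\in[\int(\partial_iF)_*,\int(\partial_iF)^*]$ & Theorem~\ref{thm:interval}\\
\hline
Linearity, completeness, 9c & $A(F)\in\int\partial^CF(t\one)\,dt$ & Corollary~\ref{cor:range}\\
\hline
The same, with symmetry & $A(F)\in\int K_g(t)\,dt$ & Corollary~\ref{cor:range}\\
\hline
\end{tabular}
\caption{The first row holds on every admissible domain. The other rows concern methods defined on all networks, and $g$ is the gradient averaged over permutations of its argument.}\label{tab}
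\end{table}

For a fixed network and baseline, almost every input gives a path that meets the kinks only finitely often, and there the axiomatic case for IG stands. Tied features, which are the inputs that the symmetry axiom addresses, can instead keep the path inside a kink. For such inputs these axioms generally leave a choice, and they can do so even when the gradient exists along the entire path. We have not determined the joint range of the vector $A(F)$ under (P), (M) or (M$^0$) alone. It contains the integral of the Clarke subdifferential and has the same coordinate projections.

\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:axioms}}\label{app:axioms}
For $g\in L^\infty(Q)$ put $s(g)=\int_0^1g^*(t)\,dt$. This functional is sublinear.

\begin{lemma}\label{lem:envelope}
We have
\[
s(g)=\inf\Big\{\int_0^1\varphi(t\one)\,dt:\ \varphi\text{ a polynomial},\ \varphi\ge g\text{ a.e.}\Big\}.
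\]
A linear functional $L$ is a diagonal mean if and only if $L\le s$. The values $L(g)$ of the diagonal means fill the interval $[\int g_*,\int g^*]$.
\end{lemma}

\begin{proof}
A continuous $\varphi$ with $\varphi\ge g$ a.e.\ satisfies $\varphi(t\one)\ge g^*(t)$. Conversely, the essential upper limit of $g$ is a bounded upper semicontinuous function on $Q$ that is at least $g$ almost everywhere. It is therefore a decreasing limit of continuous functions. Monotone convergence and the Weierstrass theorem give the formula.

By the formula, every diagonal mean satisfies $L\le s$. If $L\le s$, then $L(-g)\le s(-g)\le0$ for $g\ge0$, and $L(\pm\varphi)\le\pm\int\varphi(t\one)\,dt$ for continuous $\varphi$. So $L$ is a diagonal mean. By the Hahn--Banach theorem, linear functionals $L\le s$ take at $g$ exactly the values in $[-s(-g),s(g)]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:axioms}]
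Implementation invariance, linearity and dummy are immediate. ASI holds because the change of coordinate leaves $\tilde F$ unchanged. Under the hypothesis of NDP, $\nabla\tilde F\ge0$ almost everywhere. Under the hypothesis of 9c, $\partial_i\tilde F/\Delta_i\le\partial_j\tilde G/\Delta_j$ almost everywhere. Also $\partial_i\tilde F=0$ if $\Delta_i=0$. Positivity of $L$ now gives NDP and 9c, and hence 9a and 9b.

Under the hypothesis of proportionality, $\tilde F(y)$ is a function of $\x\cdot y$. So $\nabla\tilde F=g\,\x$ for some $g\in L^\infty(Q)$, and the attribution is $L(g)\x$. Under the hypothesis of Axiom 6, $\partial_j\tilde F=(\partial_i\tilde F)\circ\sigma$ for the transposition $\sigma=(i\,j)$. An invariant $L$ gives these two functions the same value.

For completeness, restrict the branches of $\tilde F$ to the diagonal. This gives finitely many analytic functions of $t$. For all $t\in(0,1)$ outside a finite set, any two of them that agree at $t$ are identical. Fix such a $t$. Near $t\one$, the network takes its values only from branches $f$ with $f(t\one)=\tilde F(t\one)$, and these all have the same restriction to the diagonal. Hence
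\[
(\partial_\one\tilde F)_*(t)=(\partial_\one\tilde F)^*(t)=\frac d{dt}\tilde F(t\one).
\]
By Lemma~\ref{lem:envelope}, $\sum_iL(\partial_i\tilde F)=L(\partial_\one\tilde F)=\tilde F(\one)-\tilde F(0)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}
\begin{proof}
\emph{Existence of the limit.} The segment from $z(\eps)$ to $\one$ is $y(t,\eps)=t\one+(1-t)z(\eps)$. Fix $t\in[0,1)$ and a nonzero $h\in\F^1$. The Taylor series of $h$ at $t\one$ expresses $h(y(t,\eps))$, for small $\eps$, as an absolutely convergent series in the powers
\[
\eps^{\,m_1+m_2\pi+\dots+m_n\pi^{n-1}},\qquad m\in\mathbb N_0^n .
\]
The exponents are distinct, only finitely many lie below any bound, and some coefficient is nonzero. So $h(y(t,\eps))$ has a constant nonzero sign for small $\eps$.

Apply this to the branches of a network $G$. For each $t<1$ there is one branch that agrees with $G$ near $y(t,\eps)$ for all small $\eps$. Thus $\nabla G(y(t,\eps))$ converges as $\eps\downarrow0$. The case $t=0$ shows that, for small $\eps$, no nonzero branch vanishes identically on the segment. Each then has finitely many zeros there, so $\IG(\one,z(\eps),G)$ is defined. By dominated convergence,
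\[
\lim_{\eps\downarrow0}\IG_i(\one,z(\eps),G)=L_0(\partial_iG),\qquad
L_0(g):=\int_0^1\lim_{\eps\downarrow0}g(y(t,\eps))\,dt .
\]

Let $g$ be a linear combination of partial derivatives of networks. For each $t<1$ and small $\eps$, $g$ is continuous near $y(t,\eps)$. Hence $L_0(g)$ depends only on the class of $g$ in $L^\infty(Q)$, and $L_0(g)\le s(g)$. By the Hahn--Banach theorem and Lemma~\ref{lem:envelope}, $L_0$ extends to a diagonal mean. Then $L(g)=\frac1{n!}\sum_\tau L_0(g\circ\tau)$ is an invariant diagonal mean. The segment from $\tau z(\eps)$ to $\one$ is $\tau y(t,\eps)$, and $(\partial_iG)\circ\tau$ is a partial derivative of the network $G\circ\tau$. So the limit \eqref{eq:explicit} exists and equals $A^L$.

\emph{The example.} Let $C=\max\{-r,\min\{x_2-x_1,r\}\}$. We have $|C(x)|\le r(x)=O(|x-t\one|^2)$. So $C$ is differentiable at $t\one$ with gradient zero, and $\IG(F)=e_1$.

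Fix $t<1$ and let $x=\tau y(t,\eps)$. The largest coordinate of $\tau z(\eps)$ is in position $\tau(1)$. If $\tau(1)\ge3$, then for small $\eps$,
\[
|x_2-x_1|\le\eps^\pi<(1-t)^2(\eps-\eps^\pi)^2\le r(x),
\]
so $\nabla C(x)=e_2-e_1$. If $\tau(1)\le2$, then for small $\eps$,
\[
|x_2-x_1|\ge(1-t)(\eps-\eps^\pi)>n\eps^2\ge r(x),
\]
so $\nabla C(x)=\pm\nabla r(x)$, which tends to zero. The first case accounts for a fraction $(n-2)/n$ of the permutations. Therefore $A^\circ(C)=\frac{n-2}n(e_2-e_1)$ and $A^\circ(F)=e_2$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:interval} and Corollary~\ref{cor:domain}}\label{app:interval}
\begin{lemma}\label{lem:poly}
Under each of the three lists, $A(P)=\IG(P)$ for every polynomial $P$. For (M) and (M$^0$), the axioms are needed only at the pair $(\one,0)$.
\end{lemma}

\begin{proof}
Assume (P). Constants receive zero attribution by proportionality and completeness. For $w\in(0,1]^n$ and $k\ge1$, ASI, proportionality and completeness give
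\[
A\big((w\cdot x)^k\big)=A\big(w,0,(\one\cdot x)^k\big)=(\one\cdot w)^{k-1}w=\IG\big((w\cdot x)^k\big).
\]
These powers and the constants span the polynomials.

Assume (M) or (M$^0$), and let $P,R$ be polynomials with $\partial_iP=\partial_jR$. For $\delta>0$, the functions $P$ and $R+\delta x_j$ satisfy the hypotheses of both 9a and 9b. Letting $\delta\downarrow0$, and then exchanging roles, gives $A_i(P)=A_j(R)$. So there is one linear functional $\ell$ on polynomials with $A_i(P)=\ell(\partial_iP)$ for all $i$. Completeness gives
\[
\ell(\partial_\one P)=P(\one)-P(0)=\int_0^1\partial_\one P(t\one)\,dt .
\]
Every polynomial has the form $\partial_\one P$, so $\ell$ is integration along the diagonal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:interval}]
By Lemma~\ref{lem:envelope} and Proposition~\ref{prop:axioms}, the restrictions to $D$ of the methods $A^L$ satisfy the list and attain every point of the interval.

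Conversely, let $A$ satisfy the list. Let $\varphi$ be a polynomial with $\varphi\ge\partial_iF$ a.e., and let $P$ be a polynomial with $\partial_iP=\varphi$. By Fubini's theorem and continuity, the Lipschitz function $P-F$ is non-decreasing in $x_i$ throughout $Q$. Under (M$^0$), Axiom 9b with $j=i$ gives $A_i(F)\le A_i(P)$. Under the other lists, apply NDP to $P-F+K\sum_{j\ne i}x_j$ with $K$ large. The added term has $i$-th attribution zero by Lemma~\ref{lem:poly}, so again $A_i(F)\le A_i(P)$.

Now $A_i(P)=\int_0^1\varphi(t\one)\,dt$. Taking the infimum over $\varphi$ gives $A_i(F)\le\int(\partial_iF)^*$. The same argument for $-F$ gives the lower bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:domain}]
All $n$ intervals are points if and only if $(\partial_iF)_*=(\partial_iF)^*$ almost everywhere for each $i$. This says that $\partial^CF(t\one)$ is a point for almost every $t$, which is condition ii. That point is $\nabla F(t\one)$, so the common value is $\IG(F)$.

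Let $n=2$. For a nonzero branch $h$, let $k$ be least such that $\partial_1^kh$ does not vanish identically on the diagonal. For all but finitely many $t$, $h$ equals $(x_1-x_2)^k$ times a nonvanishing function near $t\one$. So, for all but finitely many $t$, $F$ agrees near $t\one$ with one branch $f^+$ on $\{x_1\ge x_2\}$ and one branch $f^-$ on $\{x_1\le x_2\}$. These agree on the diagonal, so $\partial_\one f^+=\partial_\one f^-$ at $t\one$. If $\partial_1F(t\one)$ exists, then also $\partial_1f^+=\partial_1f^-$ there. The two gradients coincide, and $\partial^CF(t\one)$ is a point.

If all layers are affine, then $F(t\one+y)-F(t\one)$ is positively homogeneous in $y$ near $0$. Differentiability at $t\one$ then makes $F$ affine near $t\one$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:class} and Corollary~\ref{cor:range}}\label{app:class}
We first build a compact space on which the derivatives of the relevant networks are continuous, and we identify the information carried by each directional derivative. We then glue the measures supplied by pairs of features. Symmetry is treated last.

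\subsection{Setup}
Fix finitely many networks, with implementations. Let $\Hs\subset\F^1$ be the algebra over the rationals generated by $1$, the coordinates, all branches of all neurons of these networks, and their compositions with permutations. It is countable. An \emph{$\Hs$-network} is a network with an implementation in which all branches of all neurons lie in $\Hs$. The $\Hs$-networks include the given networks and the elements of $\Hs$. They are closed under rational linear combinations, products, ReLU, minima and permutations of the variables. Let $\W$ be their real linear span.

Let $U$ be the set of interior points of $Q$ at which no nonzero element of $\Hs$ vanishes. It has full measure. Identify $x\in U$ with
\[
\big(x,(\operatorname{sign}h(x))_{h\in\Hs}\big)\in Q\times\{-1,0,1\}^{\Hs},
\]
and let $X$ be the closure of $U$ in this product. It is a compact metrizable space. A point $p\in X$ has a \emph{center} $c(p)\in Q$ and assigns a sign to each $h\in\Hs$. Let $X_a$ be the set of points with center $a$. By construction,
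\begin{equation}\label{eq:transfer}
\text{any finitely many signs of $p$ are realized at points of $U$ arbitrarily near $c(p)$.}
\end{equation}
Consequently the relation ``$g\le h$ at $p$'', meaning that $p$ gives $h-g$ a nonnegative sign, is a total order on $\Hs$ compatible with addition. Nonzero elements have nonzero signs. If $h(c(p))\ne0$, then the sign of $h$ at $p$ is that of $h(c(p))$. By $|h|$ at $p$ we mean the larger of $\pm h$.

In an $\Hs$-network, $p$ selects a branch $u_p$ of each neuron $u$, layer by layer. The rule is that $(\relu\,u)_p=u_p$ if $u_p>0$ at $p$, and $(\relu\,u)_p=0$ otherwise. The function
\[
D_vF(p)=\partial_vF_p(c(p))
\]
is continuous on $X$, since $F_p$ depends on finitely many signs. It equals $\partial_vF$ on the dense set $U$. Hence it does not depend on the implementation, and $D_v$ extends linearly to $\W$. Write $D_i=D_{e_i}$ and $V_v=\{D_vF:F\in\W\}\subset C(X)$.

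Each $F\in\W$ is analytic near each point of $U$. So a non-strict linear inequality among derivatives of members of $\W$ holds almost everywhere on $Q$ if and only if it holds everywhere on $X$.

\subsection{What a Directional Derivative Detects}\label{app:sides}
Let $p,q\in X_a$. Say that $h\in\Hs$ \emph{separates $p$ from $q$} if $h\ge0$ at $p$ and $h\le0$ at $q$. Sums of separators are separators. A nonzero separator has opposite signs at $p$ and $q$, so every separator vanishes at $a$. Put
\[
N(p,q)=\operatorname{span}\{\nabla h(a):h\text{ separates }p\text{ from }q\}\subset\R^n .
\]
For $v\in\R^n\setminus\{0\}$ define a continuous map $\rho_v:X\to Q\times\R^{\Hs}$ by
\[
\rho_v(p)=\Big(c(p),\ \big(\partial_vh(c(p))\cdot 1[h>0\text{ at }p]\big)_{h\in\Hs}\Big).
\]
Its fiber through $p$ is
\[
[p]_v=\{q\in X_{c(p)}:v\perp N(p,q)\}.
\]

\begin{lemma}\label{lem:chain}
For fixed $p\in X_a$, the subspaces $N(p,q)$, $q\in X_a$, are totally ordered by inclusion. Consequently, so are the fibers $[p]_v$.
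\end{lemma}

\begin{proof}
Suppose that $N(p,q)$ and $N(p,q')$ are incomparable. Choose $h$ separating $p$ from $q$ with $\nabla h(a)\notin N(p,q')$, and $g$ separating $p$ from $q'$ with $\nabla g(a)\notin N(p,q)$. Exchanging roles if necessary, assume that $g\le h$ at $p$. Since $g$ does not separate $p$ from $q$, we have $g>0$ at $q$. Then $h-g$ separates $p$ from $q$. So $\nabla g(a)=\nabla h(a)-\nabla(h-g)(a)\in N(p,q)$, a contradiction.

If $q\in[p]_v\setminus[p]_w$ and $q'\in[p]_w\setminus[p]_v$, then $N(p,q)$ and $N(p,q')$ are incomparable. This proves the second assertion.
\end{proof}

\begin{lemma}\label{lem:dense}
The uniform closure of $V_v$ consists of exactly the continuous functions on $X$ that are constant on the fibers of $\rho_v$.
\end{lemma}

\begin{proof}
\emph{Members of $V_v$ are constant on fibers.} Fix $p,q\in X_a$. Let $I$ be the set of $g\in\Hs$ for which some $h$ separating $p$ from $q$ satisfies $|g|\le|h|$ at both $p$ and $q$. It is an additive group, it contains the separators, and it is unchanged if $p$ and $q$ are exchanged. We need two further properties.
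\begin{enumerate}
\item[(a)] If $g\in I$, then $\nabla g(a)\in N(p,q)$. Indeed, both $h$ and $h+g$ are separators.
\item[(b)] If $g\in\Hs$ and $|g|\le K\sum_k|g_k|$ on $Q$, with $K$ a positive integer and $g_k\in I$, then $g\in I$. Indeed, by \eqref{eq:transfer} the inequality holds at $p$ and at $q$, and we may use $K$ times the sum of the separators that dominate the $g_k$.
\end{enumerate}

We claim that $u_p-u_q\in I$ for every neuron $u$ of an $\Hs$-network. For the components of $\Phi^1$ the difference is zero. An analytic layer is Lipschitz on bounded sets, so it preserves the claim by (b).

Consider $w=\relu\,u$. If $p$ and $q$ make the same choice at this unit, then $w_p-w_q$ is $u_p-u_q$ or $0$. Otherwise we may assume that $u_p>0$ at $p$ and $u_q\le0$ at $q$, so that $w_p-w_q=u_p$. Let $h$ be a separator that dominates $u_p-u_q$. At $p$ we have $u_p+h\ge0$. At $q$ we have $u_p-u_q\le-h$, so $u_p+h\le u_q\le0$. Thus $u_p+h$ is a separator, and $u_p=(u_p+h)-h\in I$. This proves the claim.

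By (a), $\nabla F_p(a)-\nabla F_q(a)\in N(p,q)$ for every $\Hs$-network $F$. So $D_vF(p)=D_vF(q)$ when $q\in[p]_v$.

\emph{Approximation over one center.} Let $f\in C(X)$ be constant on fibers, and fix $\delta>0$ and $a\in Q$. Suppose that $h_1,\dots,h_m\in\Hs$ vanish at $a$ and have $\partial_vh_k(a)>0$. Choose positive rationals $\lambda_k$ close to $1/\partial_vh_k(a)$, and put
\[
F=\relu\big(\min_k\lambda_kh_k\big).
\]
For $p\in X_a$, the branch $F_p$ is one of the $\lambda_kh_k$ if all $h_k>0$ at $p$, and is zero otherwise. So, on $X_a$, the indicator of $\{p:\text{all }h_k>0\text{ at }p\}$ is a uniform limit of members of $V_v$.

These indicators, together with the constant $1\in V_v$, are closed under products and are constant on fibers. They also distinguish different fibers in $X_a$: if $q\notin[p]_v$, some separator $h$ has $\partial_vh(a)\ne0$, and we may use $h$ or $-h$. The Stone--Weierstrass theorem on the compact space $\rho_v(X_a)$ gives $f_a\in V_v$ with $|f-f_a|<\delta$ on $X_a$.

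\emph{Patching.} The centers of the points where $|f-f_a|\ge\delta$ form a compact set that misses $a$. So $|f-f_a|<\delta$ at all points whose centers lie in some neighborhood of $a$. Take a finite partition of unity $(\varphi_a)$ on $Q$ subordinate to these neighborhoods. Then $\sum_a(\varphi_a\circ c)f_a$ is within $\delta$ of $f$.

It remains to show that this sum lies in $\overline{V_v}$. Every polynomial is the $v$-derivative of a polynomial, so $\overline{V_v}$ contains $\varphi\circ c$ for every $\varphi\in C(Q)$. For a polynomial $\varphi$ and $F\in\W$,
\[
(\varphi\circ c)\,D_vF=D_v(\varphi F)-(F\,\partial_v\varphi)\circ c\in\overline{V_v}.
\]
By approximation, $(\varphi\circ c)D_vF\in\overline{V_v}$ for every continuous $\varphi$.
\end{proof}

Call a set \emph{$v$-saturated} if it is a union of fibers of $\rho_v$.

\begin{lemma}\label{lem:sat}
Two Borel probability measures on $X$ that give the same integral to every member of $V_v$ agree on all $v$-saturated Borel sets.
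\end{lemma}

\begin{proof}
By Lemma~\ref{lem:dense}, they have the same image under $\rho_v$. If $E$ is Borel and $v$-saturated, then $\rho_v(E)$ and $\rho_v(X\setminus E)$ are complementary Suslin sets in the compact metrizable space $\rho_v(X)$. By Suslin's theorem, a Suslin set whose complement is Suslin is Borel \cite[Theorem 14.11]{kechris}. So $E$ is the preimage of a Borel set.
\end{proof}

\subsection{Gluing Nested Marginals}\label{app:glue}
We write $[p]_i$ and ``$i$-saturated'' when $v=e_i$. For any $v,w$, the set $\{p:[p]_v\not\subset[p]_w\}$ is Borel. Indeed, it is a projection of the $\sigma$-compact set $\{(p,q):\rho_v(p)=\rho_v(q),\ \rho_w(p)\ne\rho_w(q)\}$.

\begin{lemma}\label{lem:glue}
Let $\mu_{ij}=\mu_{ji}$, $1\le i,j\le n$, be Borel probability measures on $X$. Suppose that for each $i$ the measures $\mu_{i1},\dots,\mu_{in}$ give a common value $m_i(E)$ to every $i$-saturated Borel set $E$. Then there is a Borel probability measure $\mu$ with $\mu(E)=m_i(E)$ for every $i$ and every $i$-saturated Borel set $E$.
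\end{lemma}

\begin{proof}
If $E$ is both $i$-saturated and $j$-saturated, then $m_i(E)=\mu_{ij}(E)=m_j(E)$.

At each $p$, order the indices by decreasing fiber $[p]_i$, breaking ties by index. Lemma~\ref{lem:chain} makes this a total order. Let $O_{ij}$ be the Borel set on which $i$ precedes $j$.

We check that $O_{ij}$ is both $i$-saturated and $j$-saturated. Suppose that $[p]_i\supsetneq[p]_j$ and $q\in[p]_i$. If $[q]_j\supset[q]_i$, then $p\in[q]_j$, so $[p]_j=[q]_j\supset[p]_i$, which is false. Hence $[q]_i\supsetneq[q]_j$. This applies in particular to $q\in[p]_j$. So the set where $[p]_i\supsetneq[p]_j$ is saturated for both indices. The same holds for the opposite strict inclusion, and therefore for equality.

For a word $w$ of distinct indices, let $Z_w$ be the set on which the order begins with $w$. Thus $Z_\emptyset=X$ and
\[
Z_{wi}=Z_w\cap\bigcap_{j\notin wi}O_{ij}.
\]
On $Z_{wi}$ we have $[p]_k\subset[p]_i$ for all $k\notin w$. Hence
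\begin{equation}\label{eq:later}
\text{an $i$-saturated subset of $Z_{wi}$ is $k$-saturated for every $k\notin w$.}
\end{equation}
By induction on the length of $w$, the last two displays show that $Z_{wi}$ is itself $i$-saturated.

Define
\[
\mu(E)=\sum_{|wi|=n}\mu_{ii}(E\cap Z_{wi}).
\]
We claim that $\mu(E)=m_i(E)$ for every $i$-saturated Borel set $E\subset Z_{wi}$. We use downward induction on $|wi|$. For $|wi|=n$ this is the definition. Otherwise fix $k\notin wi$. The sets $E_j=E\cap Z_{wij}$, $j\notin wi$, partition $E$. By \eqref{eq:later}, $E$ is saturated for all such $j$. So $E_j$ is $j$-saturated, and by \eqref{eq:later} it is also $k$-saturated. The induction hypothesis gives
\[
\mu(E)=\sum_jm_j(E_j)=\sum_jm_k(E_j)=m_k(E)=m_i(E).
\]
For fixed $i$, the sets $Z_{wi}$ partition $X$ into $i$-saturated sets. The claim therefore extends to all $i$-saturated Borel sets, including $X$.
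\end{proof}

\subsection{Proof of the Equivalence in Theorem~\ref{thm:class}}
\begin{proof}
(ii $\Rightarrow$ i) This is contained in Proposition~\ref{prop:axioms}.

(i $\Rightarrow$ ii) If $\partial_iF=0$, comparing $F$ with $0$ in both directions gives $A_i(F)=0$. So $A$ satisfies (M$^0$), and it equals IG on polynomials by Lemma~\ref{lem:poly}.

We use a standard fact twice. Suppose that a positive linear functional is defined on a subspace of $C(X)$ or $L^\infty(Q)$ containing $1$, and sends $1$ to $1$. Then it has norm one, and any norm-preserving extension of it is positive.

Let $F_1,\dots,F_n$ be arbitrary networks, and construct $\Hs$, $\W$ and $X$ from them. Fix $i\le j$. If $F,G\in\W$ and $D_iF+D_jG\ge0$ on $X$, then $\partial_j(-G)\le\partial_iF$ almost everywhere. Axiom 9c gives $A_i(F)+A_j(G)\ge0$. Hence
\[
D_iF+D_jG\longmapsto A_i(F)+A_j(G)
\]
is a well-defined positive functional on $V_{e_i}+V_{e_j}$. It sends $1=D_ix_i$ to $1$. By extension and the Riesz representation theorem, it is integration against a probability measure, which we call both $\mu_{ij}$ and $\mu_{ji}$.

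The measures $\mu_{i1},\dots,\mu_{in}$ agree on $V_{e_i}$. So Lemmas~\ref{lem:sat} and~\ref{lem:glue} apply and give a measure $\mu$. Since $D_iF$ is constant on the fibers $[p]_i$,
\begin{equation}\label{eq:mu}
A_i(F)=\int_XD_iF\,d\mu\qquad\text{for all $i$ and all }F\in\W .
\end{equation}
In particular, if $\sum_i\partial_iF_i\ge0$ almost everywhere, then $\sum_iA_i(F_i)\ge0$.

The networks $F_1,\dots,F_n$ were arbitrary. So $\sum_i\partial_iF_i\mapsto\sum_iA_i(F_i)$ is a well-defined positive functional on a subspace of $L^\infty(Q)$. Extend it to a positive functional $L$ on $L^\infty(Q)$. Since $A=\IG$ on polynomials, $L$ integrates every polynomial along the diagonal, and hence every continuous function. Thus $L$ is a diagonal mean, and $A(F)=L(\nabla F)$ for all $F$.
\end{proof}

\subsection{Proof of the Symmetry Statement in Theorem~\ref{thm:class}}
\begin{proof}
An invariant $L$ gives a symmetry-preserving method by Proposition~\ref{prop:axioms}. Conversely, let $A$ be symmetry-preserving. Fix a network $F$, and construct $X$ and $\mu$ as above with $F\in\W$.

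The action of $S_n$ on $U$ extends continuously to $X$. The point $\tau p$ has center $\tau c(p)$, and it gives $h$ the sign that $p$ gives $h\circ\tau$. We have $N(\tau p,\tau q)=\tau N(p,q)$, so $[\tau p]_{\tau v}=\tau[p]_v$.

\emph{Step 1: one transposition.} Let $\sigma=(i\,j)$ and $v=e_i-e_j$. For $H\in\W$, the network $H+H\circ\sigma$ is symmetric in $i$ and $j$, and $D_v(H\circ\sigma)=-(D_vH)\circ\sigma$. Axiom 6 and \eqref{eq:mu} give
\[
\int D_vH\,d\mu=\int(D_vH)\circ\sigma\,d\mu .
\]
By Lemma~\ref{lem:sat},
\begin{equation}\label{eq:swap}
\mu(\sigma E)=\mu(E)\qquad\text{for every $(e_i-e_j)$-saturated Borel set $E$.}
\end{equation}

\emph{Step 2: enough transpositions are available.} Put
\[
[p]=\bigcap_k[p]_k=\{q\in X_{c(p)}:N(p,q)=0\}.
\]
Then $[p]\subset[p]_v$ for all $v$. Let $\Gamma(p)$ be the graph on $\{1,\dots,n\}$ whose edges are the pairs $ij$ with $[p]_{e_i-e_j}=[p]$. This graph is a Borel function of $p$, it is constant on $[p]$, and $\Gamma(\tau p)=\tau\Gamma(p)$. We claim that it is connected for $\mu$-almost every $p$.

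If all the spaces $N(p,q)$ are zero, the graph is complete. Otherwise Lemma~\ref{lem:chain} gives a smallest nonzero one. Choose a separator $h$ for it with $\xi=\nabla h(c(p))\ne0$. Then $\xi$ lies in every nonzero $N(p,q)$, so $ij$ is an edge whenever $\xi_i\ne\xi_j$. The graph is therefore connected unless $\xi$ is a multiple of $\one$.

In the remaining case $h(c(p))=0$ and $\partial_\one h(c(p))\ne0$. If $c(p)$ is on the diagonal, it is a simple zero of the restriction of $h$ to the diagonal. Since $\Hs$ is countable, there are only countably many such centers. Applying \eqref{eq:mu} to polynomials shows that $c(p)$ is uniformly distributed on the diagonal under $\mu$. This proves the claim.

\emph{Step 3: all permutations.} Let $E$ be a Borel union of classes $[p]$ on which $\Gamma(p)$ equals a fixed connected graph $\Gamma$. Let $ij$ be an edge of $\Gamma$ and let $\tau\in S_n$. At every point of $\tau E$ the pair $\tau(i)\tau(j)$ is an edge, so $\tau E$ is $(e_{\tau(i)}-e_{\tau(j)})$-saturated. By \eqref{eq:swap},
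\[
\mu\big(\tau\,(i\,j)\,E\big)=\mu\big((\tau(i)\ \tau(j))\,\tau E\big)=\mu(\tau E).
\]
The transpositions along the edges of a connected graph generate $S_n$. Hence $\mu(\tau E)=\mu(E)$ for all $\tau$. There are finitely many graphs, and the set where $\Gamma(p)$ is disconnected is invariant and null. So the same equality holds for every Borel union of classes $[p]$.

The function $D_iF$ is constant on these classes, so $\int(D_iF)\circ\tau\,d\mu=A_i(F)$. Put $k=\tau^{-1}(i)$, so that $(\partial_iF)\circ\tau=\partial_k(F\circ\tau)$. For any diagonal mean $L$ representing $A$, equation \eqref{eq:mu} gives
\[
L\big((\partial_iF)\circ\tau\big)=A_k(F\circ\tau)=\int(D_iF)\circ\tau\,d\mu=A_i(F).
\]
The network $F$ was arbitrary. Therefore the invariant diagonal mean $g\mapsto\frac1{n!}\sum_\tau L(g\circ\tau)$ also represents $A$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:range}}
\begin{proof}
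The diagonal means form a convex, weak-$*$ compact set. For a bounded vector field $g$, the set of values $L(g)$ is therefore compact and convex. By Lemma~\ref{lem:envelope}, its support function is $v\mapsto\int(v\cdot g)^*$. So it equals $\int K_g(t)\,dt$ for each of the fields in the corollary.

Taking $g=\nabla F$ and using Theorem~\ref{thm:class} gives the first assertion. The invariant diagonal means are exactly the averages over $S_n$ of arbitrary diagonal means. Their values at $\nabla F$ are thus the values of arbitrary diagonal means at $\frac1{n!}\sum_\tau(\nabla F)\circ\tau$. This gives the second assertion.
\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
\begin{proof}
A network has one-sided directional derivatives $F'(y;w)$ at interior points, because it is a composition of locally Lipschitz maps that have them. Put
\[
\delta_iF(y)=\tfrac12\big(F'(y;e_i)-F'(y;-e_i)\big).
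\]
Let $u$ range over the six permutations of $(1,1,0,0)$, and let $y_{u,\eps}(t)=\eps u+t(1-\eps)\one$. Fix a Banach limit $\operatorname{LIM}$ and define
\[
B_i(\x,x',F)=\operatorname*{LIM}_{m\to\infty}\ \frac16\sum_u\int_0^1\delta_i\tilde F\big(y_{u,1/m}(t)\big)\,dt .
\]

Axioms 1--3 and 5--7 are immediate. If $\tilde F(y)=\psi(\x\cdot y)$ with $\x\ne0$, then $\delta_i\tilde F=\frac12\x_i(\psi'_++\psi'_-)$, which gives proportionality. We have $\delta_i\tilde F=0$ if $\Delta_i=0$, and $\delta_i\tilde F=\Delta_i\,\delta_iF$ at corresponding points otherwise. The hypothesis of 9a or 9b implies $\delta_iF\le\delta_jG$ at these points. So both axioms hold.

For completeness, write $F$ for $\tilde F$ and take $u=(1,1,0,0)$; the other five cases are alike. Let $\Pi$ be the plane spanned by $u$ and $\one$. A difference of branches that does not vanish identically on $\Pi\cap Q$ vanishes identically on only finitely many of the segments $y_{u,1/m}$, by analyticity in $\eps$. So for large $m$ and almost every $t$, all branches that equal $F$ at $y=y_{u,1/m}(t)$ have the same restriction to $\Pi\cap Q$.

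For $v\in\Pi$, let $\lambda(v)$ be their common derivative at $y$ in direction $v$. Then $\partial_vF$ has essential limit $\lambda(v)$ at $y$, so $F'(y;w+v)=F'(y;w)+\lambda(v)$ for every $w$. Taking $v=e_1+e_2$ with $w=-e_1$ and $w=-e_2$ gives $\delta_1F+\delta_2F=\lambda(e_1+e_2)$. Likewise $\delta_3F+\delta_4F=\lambda(e_3+e_4)$. Thus $\sum_i\delta_iF(y)=F'(y;\one)$, and its integral over $t$ tends to $F(\one)-F(0)$.

Finally, put $a=x_1-x_2$ and $b=x_3-x_4$, and let
\[
F=\relu(a-|b|),\qquad G=\max\{-\relu(a),\min\{b,\relu(a)\}\}.
\]
Both $\partial_1F$ and $\partial_3G$ equal the indicator of $\{a>|b|\}$ almost everywhere. On the six segments, $(a,b)$ takes the values $(0,0)$ twice, $(\eps,\pm\eps)$ and $(-\eps,\pm\eps)$. At these three kinds of point, $\delta_1F$ equals $\frac12,\frac12,0$ and $\delta_3G$ equals $0,\frac12,0$. Hence $B_1(F)=\frac13$ and $B_3(G)=\frac16$, which violates 9c.
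\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $C=\{x\in Q:x_1>\dots>x_n\}$ and $v=(n,n-1,\dots,1)$, and put
\[
W(x)=\relu\Big(\min_{k<n}(x_k-x_{k+1})\Big),\qquad W_\tau=W\circ\tau^{-1}.
\]
Each difference $x_k-x_{k+1}$ has $v$-derivative $1$. So $\partial_{\tau v}W_\tau$ equals the indicator of $\tau C$ almost everywhere. The $n!$ sets $\tau C$ are disjoint and cover $Q$ up to a null set. By Theorem~\ref{thm:class}, $A$ is represented by an invariant diagonal mean $L$. Hence, for every $\tau$,
\[
(\tau v)\cdot A(W_\tau)=L(1_{\tau C})=\frac1{n!}.
\]

If $z\notin\tau C$, then the segment from $z$ to $\one$ misses $\tau C$, so the nonnegative function $W_\tau$ vanishes on it. When $z_i<1$, the $i$-th coordinate lies in $(0,1)$ along the open segment, and $\partial_iW_\tau$ is zero there wherever it exists. When $z_i=1$, the factor $1-z_i$ in IG is zero. Thus $\IG(\one,z,W_\tau)=0$ whenever it is defined.

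Suppose that $N<n!$. For each $m$, some set $\tau C$ contains none of the baselines $z^{k,m}$, and one $\tau$ has this property for infinitely many $m$. Along that subsequence the approximating sums for $W_\tau$ vanish. So $A(W_\tau)=0$, a contradiction. Theorem~\ref{thm:counter}, with $\eps=1/m$, shows that $N=n!$ is attained.
\end{proof}

\end{document}
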